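# The entropy threshold for uniform in bandwidth consistency of kernel-type estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dony, Einmahl and Mason proved a uniform in bandwidth bound for kernel-type processes indexed by a class of functions that is bounded in $L_\infty$ and $L_2$, and whose translates and dilates have polynomial covering numbers. We show that their theorem fails under every weaker monotone bound on the covering numbers. If $L_2$ is replaced by $L_q$ with $1\le q<2$, the threshold is much higher. A bound $H(\epsilon)$ on the logarithm of the covering numbers then suffices if $\int_0^1\epsilon^{1-q}H(\epsilon)\,d\epsilon<\infty$. Among bounds with $\liminf_{\epsilon\to0}H(\epsilon/2)/H(\epsilon)>1$, this condition is also necessary. Sufficiency rests on a new moment inequality for empirical processes.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots$ be independent random vectors in $\mathbb R^d\times\mathbb R^r$ with a common bounded density $f$. We allow $r=0$, in which case there is no $Y$. A function $g$ on $\mathbb R^{d+r}$ and a bandwidth $0<h<1$ define the kernel-type average
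$$
g_{n,h}(x)=\frac1{nh}\sum_{i=1}^n g\Big(\frac{x-X_i}{h^{1/d}},Y_i\Big),\qquad x\in\mathbb R^d .
$$
Kernel density estimators have this form, and local polynomial regression estimators are rational functions of finitely many such averages. For a class $\mathcal G$ of functions, put
$$
\Delta_n(h)=\sup_{g\in\mathcal G}\frac{\sqrt{nh}\,\|g_{n,h}-\mathbb Eg_{n,h}\|_\infty}{\sqrt{|\log h|\vee\log\log n}} .
$$
Following Stute [22], Giné and Guillou [9] and Einmahl and Mason [7, 8], Dony, Einmahl and Mason [6] proved that for $c>0$ and $0<h_0<1$,
$$
\limsup_{n\to\infty}\ \sup_{c\log n/n\le h\le h_0}\Delta_n(h)<\infty\quad\text{a.s.}\tag{1.1}
$$
They assume that $\mathcal G$ is bounded in $L_\infty$ and $L_2$, and that its translates and dilates have polynomial covering numbers, uniformly over probability measures. Conditions of this Vapnik–Chervonenkis (VC) type also underlie the later results in [5, 12, 15, 17]. Wu and Wu [26] treat a single Riemann integrable kernel without such a condition, at rates that are in general slower.

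We ask how fast the covering numbers may grow before (1.1) breaks down. Under the hypotheses of [6], nothing faster than polynomial growth is allowed. Most kernels of interest are integrable, however, and for classes bounded in $L_1$ it is enough that the logarithm of the covering numbers be bounded by a function $H$ with
$$
\int_0^1H(\epsilon)\,d\epsilon<\infty .
$$
If $H$ grows regularly and this integral diverges, we construct a class for which even consistency fails, along bandwidths $a_n$ with $na_n/\log n\to\infty$. There is a corresponding integral test for every $L_q$ with $1\le q<2$.

The closest earlier results beyond VC-type classes are the local maximal inequalities of Giné and Koltchinskii [10] and van der Vaart and Wellner [25]. The first paper also gives lower bounds for suitably rich abstract classes. These inequalities localize by the variance. For $H(\epsilon)=\epsilon^{-\gamma}$ they replace $|\log h|$ in $\Delta_n(h)$ by $h^{-\gamma/2}$, so they do not give (1.1) for any $\gamma>0$.

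Baraud [3] bounds empirical processes by cutting functions into layers, assuming that the level sets form VC classes. Without that assumption one can pass through covering numbers in the supremum norm, as Srebro, Sridharan and Tewari [21] do for smooth losses. The covering bounds used there, and the sharper ones of Rudelson and Vershynin [18], contain a logarithm to a power greater than one. The bound (1.1) leaves no room for such a loss.

We also cut functions into layers, but we cover each level set by small sets that are determined by a few of its points. This combines the $\epsilon$-net argument of Haussler and Welzl [11], the idea of containers [2, 19], and a change of measure as in [1].

The results are stated in Section 2 and proved in Sections 3–5. Section 6 applies them to regression estimators whose kernel may depend on the data. The known facts that we use are collected in the Appendix.

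## 2. General results

For a class $\mathcal F$ of measurable functions bounded by 1, let $N(\epsilon,\mathcal F)$ be the supremum, over probability measures $Q$, of the least number of $L_2(Q)$-balls of radius $\epsilon$ that cover $\mathcal F$. Throughout, $H$ denotes a nonincreasing function on $(0,1]$ with
$$
H(\epsilon)\ge\log(e/\epsilon).
$$
For $1\le q<2$ we write
$$
\mathcal I_q=\int_0^1\epsilon^{1-q}H(\epsilon)\,d\epsilon .
$$
The letter $C$ denotes constants that may change from line to line.

As in [6], let
$$
\mathcal F_{\mathcal G}=\{(s,y)\mapsto g(z-\lambda s,y):\ g\in\mathcal G,\ z\in\mathbb R^d,\ \lambda\ge1\}.
$$
For $1\le q\le2$ consider the following conditions.

**(G.i)** $\|g\|_\infty\le1$ for all $g\in\mathcal G$.

**(G.$q$)** $L:=\sup_{g\in\mathcal G}\int_{\mathbb R^{d+r}}|g|^q<\infty$.

**(F.$H$)** For some $A\geq1$, $\log N(\epsilon,\mathcal F_{\mathcal G})\le AH(\epsilon)$ for all $0<\epsilon\le1$.

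**(F.ii)** $\mathcal F_{\mathcal G}$ is pointwise measurable. That is, each member is the pointwise limit of a sequence from one fixed countable subclass.

We say that $\mathcal G$ is *of type $(q,H)$* if all four hold. The bound 1 in (G.i) is only a normalization. In this language, Theorem 2 of [6] reads as follows.

**Theorem 1** (Dony, Einmahl and Mason). *If $H(\epsilon)=O(\log(e/\epsilon))$, then (1.1) holds for every class of type $(2,H)$.*

Our lower bounds come next. For $q<2$ they use the growth condition
$$
\liminf_{\epsilon\to0}H(\epsilon/2)/H(\epsilon)>1.\tag{2.1}
$$

**Theorem 2.** *Let $d=1$, $r=0$, and let $X$ be uniform on $[0,1]$.*

*(a) If $H(\epsilon)/\log(e/\epsilon)$ is unbounded, there is a class of type $(2,H)$ for which the limit superior in (1.1) is infinite a.s., for all $c$ and $h_0$.*

*(b) Assume either that $q=2$ and $H(\epsilon)/\log(e/\epsilon)\to\infty$ as $\epsilon\to0$, or that $1\le q<2$, $\mathcal I_q=\infty$ and (2.1) holds. Then there is a class of type $(q,H)$ such that, for every $c>0$,*
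$$
\inf_{c\log n/n\le h\le(\log n)^{-3}}\Delta_n(h)\to\infty\quad\text{a.s.}
$$
*For this class there is also a sequence $a_n\to0$ with $na_n/\log n\to\infty$ such that*
$$
\sup_{g\in\mathcal G}\|g_{n,a_n}-\mathbb Eg_{n,a_n}\|_\infty\to\infty\quad\text{a.s.}
$$

Part (a) is the exact converse of Theorem 1. For $q<2$, part (b) is matched by the next theorem.

**Theorem 3.** *If $1\le q<2$ and $\mathcal I_q<\infty$, then (1.1) holds for every class of type $(q,H)$, for all $d$ and $r$ and every bounded $f$.*

For example, let $q<2$ and $H(\epsilon)\asymp\epsilon^{-\gamma}(\log(e/\epsilon))^{-\beta}$ with $\gamma>0$. Then (1.1) holds for all classes of type $(q,H)$ if and only if $\gamma<2-q$, or $\gamma=2-q$ and $\beta>1$.

For pure powers we can also give the worst-case rate beyond the threshold. Set
$$
\Lambda(h)=\begin{cases}|\log h|,&\gamma<2-q,\\ |\log h|^2,&\gamma=2-q,\\ h^{-(\gamma+q-2)/q},&\gamma>2-q.\end{cases}
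$$

**Theorem 4.** *Let $1\le q\le2$, $0<\gamma<2$ and $H(\epsilon)\asymp\epsilon^{-\gamma}$. For every class of type $(q,H)$ and every bounded $f$ there is a $C$ such that*
$$
\mathbb E\sup_{g\in\mathcal G}\|g_{n,h}-\mathbb Eg_{n,h}\|_\infty\le C\sqrt{\frac{\Lambda(h)}{nh}}
$$
*whenever $h\le1/C$ and $nh\ge C\Lambda(h)$. For $d=1$, $r=0$ and $X$ uniform on $[0,1]$, some class of type $(q,H)$ satisfies the reverse inequality, with constant $1/C$, in such a range.*

The expectation is an outer expectation if the supremum is not measurable.

Theorem 3 is derived from the following inequality. It has the same form as the moment bounds for VC-type classes in [8, 10], with $\mathcal I_q$ in place of the VC exponent and a $q$-th moment in place of the variance. Here and below, $\sigma_1,\sigma_2,\dots$ are independent random signs, independent of the sample.

**Proposition 1.** *Let $X,X_1,\dots,X_n$ be i.i.d. in any measurable space. Let $\mathcal F$ be a pointwise measurable class of functions bounded by 1, with $\log N(\epsilon,\mathcal F)\le H(\epsilon)$ for $0<\epsilon\le1$. If $1\le q<2$, $0<\delta\le1$ and $\mathbb E|\varphi(X)|^q\le\delta$ for all $\varphi\in\mathcal F$, then*
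$$
\mathbb E\sup_{\varphi\in\mathcal F}\Big|\sum_{i=1}^n\sigma_i\varphi(X_i)\Big|
\le C\Big(\sqrt{\mathcal I_q\,n\delta\log(e/\delta)}+\mathcal I_q\log(e/\delta)\Big),
$$
*where $C$ is an absolute constant.*

**Remark.** The lower bounds extend to $r\ge1$: multiply each $g$ by $1_{[0,1]^r}(y)$ and take $(X,Y)$ uniform on the unit cube. They concern the worst class of a given type, and do not say that every class of large entropy violates (1.1). Our examples are infinite classes with no common compact support, which Theorem 1 permits.

## 3. Proof of Theorem 2

In this section $X$ is uniform on $[0,1]$. The *excess* of a set $E\subset[0,1]$ is $\#\{i\le n:X_i\in E\}-n|E|$, where $|E|$ is Lebesgue measure.

**Lemma 1.** *There is an absolute constant $M_0$ with the following property. Take $M\ge M_0$ disjoint subintervals of $[0,1]$, each of length $\pi\ge1/n$. With probability at least $1-e^{-\sqrt M}$, one of them has excess at least $\frac14\sqrt{n\pi\log M}$.*

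*Proof.* Let $k=\lceil n\pi+\frac14\sqrt{n\pi\log M}\rceil$. Since $n\pi\ge1$ and $\pi\le1/M$, for large $M$ we have $k\le n(1-\pi)$ and
$$
\frac{k-n\pi}{\sqrt{n\pi(1-\pi)}}\le\sqrt2\Big(1+\tfrac14\sqrt{\log M}\Big)\le\tfrac12\sqrt{\log M}.
$$
By Slud's inequality (Fact A.5), a given interval contains at least $k$ points with probability at least $M^{-1/2}$, for large $M$. By Mallows' inequality (Fact A.5), the probability that none does is at most $(1-M^{-1/2})^M\le e^{-\sqrt M}$. $\Box$

### 3.1. A family of classes

Fix $q\in[1,2]$ and integers $m_1,m_2,\ldots\ge0$. Let $\mathcal G$ consist of all finite sums
$$
g=\sum_{j\ge1}2^{-j}1_{E_j}\quad\text{with}\quad\sum_j2^{-jq}|E_j|<2,\tag{3.1}
$$
where $E_j$ is a union of at most $m_j$ intervals $[a,b)$. Then $0\le g\le1$. Since $g\le2\max_j2^{-j}1_{E_j}$, we also have $\int g^q\le8$.

The class $\mathcal F_{\mathcal G}$ has the same description, with intervals $(a,b]$. Approximating the endpoints from the right by rationals shows that it is pointwise measurable.

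To bound its entropy, fix $Q$ and $i\ge3$. Discard the terms with $j>i$, and for $j\le i$ approximate $1_{E_j}$ within $4^{j-i}$ in $L_2(Q)$. The total error is at most $2^{-i}+\sum_{j\le i}2^{j-2i}<2^{2-i}$. Unions of at most $m$ intervals have VC dimension $2m$, so Fact A.4 gives
$$
\log N(\epsilon,\mathcal F_{\mathcal G})\le C\sum_{j\le i}m_j(i-j+1),\qquad 2^{2-i}\le\epsilon\le2^{3-i}.\tag{3.2}
$$

Put
$$
U_n(h)=nh\sup_{g\in\mathcal G}\big(g_{n,h}(x)-\mathbb Eg_{n,h}(x)\big),\qquad
\Gamma_l=\sum_{j\le l}2^{-j(2-q)}m_j .
$$
The functions $s\mapsto g((x-s)/h)$ are exactly the sums in (3.1) with intervals $(a,b]$ and with the bound $2$ replaced by $2h$. Hence $U_n(h)$ is nonnegative, does not depend on $x$, and is nondecreasing in $h$.

**Lemma 2.** *There is an absolute constant $h_1>0$ such that, if $h\le h_1$, $1\le l\le\frac1{12}\log_2(1/h)$ and $0<\Gamma_l\le nh$, then*
$$
\mathbb P\Big\{U_n(h)<\tfrac15\sqrt{\Gamma_l\,nh|\log h|}\Big\}\le(m_1+\dots+m_l)\exp(-h^{-2/5}).
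$$

*Proof.* For $j\le l$ let $\pi_j=4^{j(q-1)}h/\Gamma_l$. Then $n\pi_j\ge1$, and
$$
\sum_{j\le l}2^{-jq}m_j\pi_j=h,\qquad \sum_{j\le l}2^{-j}m_j\sqrt{\pi_j}=\sqrt{h\Gamma_l}.\tag{3.3}
$$
The first identity gives $m_j\pi_j\le4^lh\le h^{5/6}$.

For each $j\le l$ with $m_j\ge1$, divide $(0,1]$ into $m_j$ equal blocks. For small $h$, each block contains $M=\lceil h^{-4/5}\rceil\ge M_0$ disjoint intervals of length $\pi_j$. By Lemma 1, outside an event of at most the stated probability, every block contains such an interval with excess at least $\frac15\sqrt{n\pi_j|\log h|}$.

Let $E_j$ be the union of these intervals, one from each block. By the first identity in (3.3), $\sum_{j\le l}2^{-j}1_{E_j}$ is one of the functions in the supremum defining $U_n(h)$. The second identity gives the claimed lower bound. $\Box$

### 3.2. Proof of part (b)

Take $m_1=m_2=0$. If $q<2$, let $m_j=\lceil H(2^{3-j})\rceil$ for $j\ge3$. By (2.1) there is a $\rho>1$ with $m_j\le C\rho^{j-i}H(2^{3-i})$ for $3\le j\le i$, so (3.2) implies (F.$H$). Since $H$ is monotone, $\mathcal I_q=\infty$ implies $\Gamma_l\to\infty$.

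If $q=2$, then $H(2^{3-i})/i\to\infty$. We can therefore choose $m_j\in\{0,1\}$, with infinitely many ones, so that $i\sum_{j\le i}m_j\le H(2^{3-i})$ for all $i\ge3$. Again (F.$H$) holds and $\Gamma_l\to\infty$.

Fix $l$ with $\Gamma_l>0$. For large $n$, Lemma 2 applies to each of the $O(\log n)$ powers of 2 in $[c\log n/(2n),(\log n)^{-3}]$. The total failure probability is $O\big(\log n\cdot\exp(-(\log n)^{6/5})\big)$, which is summable. By the Borel–Cantelli lemma and the monotonicity of $U_n$, the quantity
$$
\Theta_n:=\inf_{c\log n/n\le h\le(\log n)^{-3}}\frac{U_n(h)}{\sqrt{nh|\log h|}}
$$
satisfies $\liminf_n\Theta_n\ge\sqrt{\Gamma_l}/8$ a.s. As $l$ is arbitrary,
$$
\Theta_n\to\infty\quad\text{a.s.}\tag{3.4}
$$
In this range $|\log h|\ge\log\log n$, so the first assertion follows.

Next take $c=1$. Choose increasing integers $n_k$ with $\mathbb P\{\inf_{n\ge n_k}\Theta_n<k\}\le2^{-k}$, and set $w_n=k\wedge\log n$ for $n_k\le n<n_{k+1}$. Then $w_n\uparrow\infty$, and a.s. $\Theta_n\ge w_n$ for large $n$. For $a_n=w_n\log n/n$ we obtain, a.s. for large $n$,
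$$
\frac{U_n(a_n)}{na_n}\ge w_n\sqrt{\frac{|\log a_n|}{na_n}}=(1+o(1))\sqrt{w_n}.
$$
This proves the second assertion. $\Box$

### 3.3. Proof of part (a)

Here $H$ may be large only at sparse scales, so we use a different class. Choose $\epsilon_k\downarrow0$ so that the integers $m_k=\lfloor H(\epsilon_k)\wedge\epsilon_k^{-1}\rfloor\ge2$ are strictly increasing and $m_k/\log(1/\epsilon_k)\to\infty$. Let $\mathcal G$ consist of the functions
$$
g(u)=\epsilon_k1_E(-\epsilon_k^2u),\qquad k\ge1,
$$
where $E$ is any union of cells $((l-1)/m_k,\,l/m_k]$, $1\le l\le m_k$.

Each $g$ is right continuous, is bounded by 1, has $\int g^2\le1$, and has total variation at most 2. By Fact A.4, (F.ii) holds, and the translates and dilates of each $g$ are covered by $(e/\epsilon)^C$ balls of radius $\epsilon$. Those with $\epsilon_k<\epsilon$ all lie in one ball around zero. The number of remaining functions $g$ is at most $\sum_{k:\epsilon_k\ge\epsilon}2^{m_k}\le2^{H(\epsilon)+1}$. Hence (F.$H$) holds.

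Take $h=\epsilon_k^2$, $n=\lceil h^{-5}\rceil$ and $x=0$, so that $g((x-X_i)/h)=\epsilon_k1_E(X_i)$. Let $U$ be the sum of the positive parts of the excesses of the $m_k$ cells. Choosing for $E$ the union of the cells with positive excess gives, for large $k$,
$$
\Delta_n(h)\ge \frac{U}{\sqrt{2n\log(1/\epsilon_k)}} .
$$

The excess $Z$ of one cell is centered, with $\mathbb EZ^2\asymp n/m_k$ and $\mathbb EZ^4\le C(n/m_k)^2$. Hölder's inequality gives $\mathbb EU=\frac12m_k\mathbb E|Z|\ge\sqrt{nm_k}/C$. Moving one observation changes $U$ by at most 1, so $\operatorname{Var}U\le n$ by the Efron–Stein inequality.

Thus $\Delta_n(h)\to\infty$ in probability as $k\to\infty$, and therefore a.s. along a subsequence. Since $h\in[c\log n/n,h_0]$ for large $k$, part (a) follows. $\Box$

## 4. Proof of Proposition 1

All constants $C$ in this section are absolute. We first work with a finite set $T\subset[-1,1]^n$, regarded as a class of functions on $[n]=\{1,\dots,n\}$, such that $\log N(\epsilon,T)\le H(\epsilon)$ for $0<\epsilon\le1$. For $B\subset[n]$, $|B|$ denotes cardinality.

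### 4.1. Locating level sets

Let $0<a\le1/2$, $v=\lceil64H(a/16)\rceil$ and $\emptyset\ne B\subset[n]$. Call a tuple $S\in B^v$ *good for $B$* if the following holds: whenever $t\in T$ has $|t_i|>a$ at all entries $i$ of $S$, it has $|t_i|>a/2$ for at least half of the $i\in B$.

**Lemma 3.** *At least half of the tuples in $B^v$ are good for $B$.*

*Proof.* Let $S,S'$ be independent and uniform on $B^v$. Put $\chi(x)=(|x|\vee\frac a2)\wedge a$ and
$$
F(t)=\frac1v\sum_{l=1}^v\big(\chi(t_{S_l})-\chi(t_{S'_l})\big).
$$
If $S$ is not good, some $t\in T$ has $\chi(t_i)=a$ on $S$ and $\chi(t_i)=a/2$ on more than half of $B$. With conditional probability at least $1/2$, at least $v/2$ entries of $S'$ fall in the latter set, and then $F(t)\ge a/4$. Therefore
$$
\mathbb P\{S\text{ is not good}\}\le2\,\mathbb P\{\max_{t\in T}F(t)\ge a/4\}.
$$

The right side is unchanged if the $l$-th summand of $F$ is multiplied by an independent random sign. Do this, condition on $S,S'$, and let $Q$ be the empirical measure of their $2v$ entries. Replacing $t$ by a vector within $a/16$ in $L_2(Q)$ changes $F(t)$ by at most $a/8$. The summands are bounded by $a/2$, so Hoeffding's inequality and a union bound give
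$$
\mathbb P\{S\text{ is not good}\}\le2e^{H(a/16)-v/32}\le2e^{-H(a/16)}<\tfrac12.\qquad\Box
$$

### 4.2. A bound for Rademacher sums

Define $\psi(p)=p\log(e/p)$ on $[0,1]$, with $\psi(0)=0$, and set
$$
J(x)=\int_0^x\sqrt{H(\epsilon)}\,d\epsilon,\qquad b_j=\sum_{i\ge j}J(2^{-i}),\qquad p_j(t)=\frac1n\#\{i:|t_i|>2^{-j-1}\}.
$$

**Lemma 4.** *Suppose $b_1<\infty$. There is a random variable $\xi$ with $\mathbb E\xi\le2$ such that, simultaneously for all $t\in T$,*
$$
\Big|\sum_{i=1}^n\sigma_it_i\Big|\le C\xi\sqrt n\sum_{j\ge1}b_j\sqrt{\psi(p_j(t))}.
$$

*Proof.* For $j\ge1$ let
$$
\phi_j(x)=\operatorname{sign}(x)\big((|x|-2^{-j})_+\wedge2^{-j}\big).
$$
This function is 1-Lipschitz, is bounded by $2^{-j}$, and vanishes for $|x|\le2^{-j}$. Moreover $\sum_j\phi_j(x)=x$ on $[-1,1]$. We apply $\phi_j$ to vectors coordinatewise.

*Step 1: containers.* Fix $j$, and let $a=2^{-j}$ and $v=v_j=\lceil64H(a/16)\rceil$. Note that $v\ge j\vee2$.

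For $S\in[n]^v$, consider all $t\in T$ with $|t_i|>a$ at every entry $i$ of $S$. Among the corresponding sets $\{i:|t_i|>a/2\}$, fix one of least cardinality and call it $V(S)$. If there is no such $t$, put $V(S)=\emptyset$. Add a symbol $*$ with $V(*)=\emptyset$.

Let $\mu$ give mass $1/2$ to $*$ and mass $n^{-v}/2$ to each tuple. We also write $\mu$ for products of this measure.

*Step 2: the process on one container.* Let $0\le s\le k$ be integers, and let $\omega=(\omega_s,\dots,\omega_k)$ be a string whose terms are tuples or $*$. Put
$$
D(\omega)=V(\omega_k)\setminus\bigcup_{s\le l<k}V(\omega_l),\qquad \tau_k=2^{-j}\sqrt{n2^{-k}}.
$$
If $|D(\omega)|\le n2^{-s}$, let $T_\omega$ consist of $0$ and all vectors $\phi_j(t)1_{D(\omega)}$, $t\in T$, whose Euclidean norm is at most $\tau_k$. Otherwise let $T_\omega=\{0\}$. Define
$$
W_{jsk}(\omega)=\max_{y\in T_\omega}|\langle\sigma,y\rangle|,\qquad
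Z_{jsk}(\omega)=\big(W_{jsk}(\omega)-\mathbb EW_{jsk}(\omega)\big)_+/\tau_k .
$$

Apply the entropy bound with $Q$ uniform on $D(\omega)$, if this set is nonempty. It shows that for $u\le\tau_k$, the set $T_\omega$ is covered by $1+\exp H(u/\sqrt{n2^{-s}})$ Euclidean balls of radius $u$. Fact A.3 therefore gives
$$
\mathbb EW_{jsk}(\omega)\le C\sqrt{n2^{-s}}\,J\big(2^{-j-(k-s)/2}\big),\qquad
\mathbb E\exp\big(Z_{jsk}(\omega)^2/16\big)\le2.\tag{4.1}
$$
Now set
$$
\Xi=\sum_{j\ge1}\ \sum_{0\le s\le k}2^{-j-s-k}\int\exp\big(Z_{jsk}(\omega)^2/16\big)\,d\mu(\omega),\qquad \xi=\sqrt{1+\log\Xi}.
$$
The weights add up to $8/3$. Hence $\Xi\ge1$, $\mathbb E\Xi\le6$ and $\mathbb E\xi\le2$.

*Step 3: covering a level set.* Fix $t\in T$ and $j$. If $p_j(t)=0$, then $\phi_j(t)=0$. Otherwise define $s\ge0$ by $2^{-s-1}<p_j(t)\le2^{-s}$. Start from $B_s=\{i:|t_i|>a\}$, and for $k=s,s+1,\dots$ proceed as follows, independently of the signs.

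- If $|B_k|\le n2^{-k-1}$, put $\omega_k=*$.
- Otherwise choose $\omega_k$ uniformly among the tuples that are good for $B_k$.

In both cases put $B_{k+1}=B_k\setminus V(\omega_k)$.

When $\omega_k$ is a tuple, $t$ is one of the vectors considered in the definition of $V(\omega_k)$. By minimality, $|V(\omega_k)|\le np_j(t)\le n2^{-s}$. Since $\omega_k$ is good, $V(\omega_k)$ contains at least half of $B_k$. It follows by induction that $|B_k|\le n2^{-k}$ for all $k\ge s$. In particular, $B_k$ is eventually empty.

The sets $D_k=D(\omega_s,\dots,\omega_k)$ are therefore disjoint, cover $B_s$, and have at most $n2^{-s}$ elements each. The vector $\phi_j(t)1_{D_k}$ is supported in $B_k$, so its norm is at most $\tau_k$. Consequently, for every outcome of the construction,
$$
|\langle\sigma,\phi_j(t)\rangle|\le\sum_{k\ge s}W_{jsk}(\omega_s,\dots,\omega_k).\tag{4.2}
$$

*Step 4: change of measure.* Let $\nu_k$ be the law of $(\omega_s,\dots,\omega_k)$. By Lemma 3, a tuple chosen at stage $l$ has conditional probability at most $2|B_l|^{-v}\le2\cdot2^{(l+1)v}n^{-v}$. Thus the conditional probability of any outcome at stage $l$, including $*$, is at most $2^{(l+2)v}$ times its $\mu$-mass. This gives
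$$
\nu_k\le2^{(k-s+1)(k+2)v}\mu .
$$
For fixed signs, Jensen's inequality now yields
$$
\exp\Big(\frac1{16}\Big(\int Z_{jsk}\,d\nu_k\Big)^2\Big)\le2^{(k-s+1)(k+2)v}\,2^{j+s+k}\,\Xi .
$$
Since $v\ge j$ and $k+1\le(s+1)(k-s+1)$, we conclude that
$$
\int Z_{jsk}\,d\nu_k\le C\xi\,(k-s+1)\sqrt{v(s+1)}.
$$

Average (4.2) over the construction, using $W\le\mathbb EW+\tau_kZ$ and (4.1). With $l=k-s$, the result is
$$
|\langle\sigma,\phi_j(t)\rangle|\le C\sqrt{n2^{-s}}\sum_{l\ge0}\Big(J(2^{-j-l/2})+\xi\,2^{-j}\sqrt{v(s+1)}\,(l+1)2^{-l/2}\Big).
$$
Finally, we have
$$
\sum_{l\ge0}J(2^{-j-l/2})\le2b_j,\qquad 2^{-j}\sqrt v\le CJ(2^{-j-4})\le Cb_j,\qquad 2^{-s}(s+1)\le C\psi(p_j(t)).
$$
Hence $|\langle\sigma,\phi_j(t)\rangle|\le C\xi\sqrt n\,b_j\sqrt{\psi(p_j(t))}$. Summing over $j$ proves the lemma. $\Box$

### 4.3. Passing to a random sample

For the moment let $1\le q\le2$ and $\delta>0$, and assume only that $b_1<\infty$. Define
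$$
\Psi(\delta)=\sup\Big\{\sum_{j\ge1}b_j\sqrt{\psi(p_j)}:\ 0\le p_j\le1,\ \sum_{j\ge1}2^{-jq}p_j\le8\delta\Big\}.
$$
This function is nondecreasing. Since $\psi(p)\le\lambda\psi(p/\lambda)$ for $\lambda\ge1$, it satisfies
$$
\Psi(\lambda\delta)\le\sqrt\lambda\,\Psi(\delta),\qquad\lambda\ge1.\tag{4.3}
$$

Let $R$ be the expectation in Proposition 1. By pointwise measurability and monotone convergence, we may assume that $\mathcal F$ is finite. Put $\delta_n=\max_{\varphi\in\mathcal F}n^{-1}\sum_i|\varphi(X_i)|^q$. The function $|x|^q$ is 2-Lipschitz on $[-1,1]$, so Fact A.2 gives $\mathbb E\delta_n\le\delta+8R/n$.

Summing a geometric series shows that $\sum_j2^{-jq}p_j(t)\le8n^{-1}\sum_i|t_i|^q$. Apply Lemma 4, conditionally on the sample, to the vectors $(\varphi(X_i))_{i\le n}$. By (4.3) and Jensen's inequality,
$$
R\le C\sqrt n\,\mathbb E\Psi(\delta_n)\le C\sqrt n\,\Psi(\delta)\sqrt{2+8R/(n\delta)} .
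$$
Solving for $R$, we obtain
$$
R\le C\big(\sqrt n\,\Psi(\delta)+\Psi(\delta)^2/\delta\big).\tag{4.4}
$$

It remains to bound $\Psi$. By concavity,
$$
\psi(p)\le p\log(1/x)+x,\qquad0<x\le1.\tag{4.5}
$$
For $\delta\le1$, taking $x=\delta$ shows that every sequence in the definition of $\Psi(\delta)$ satisfies
$$
\sum_j2^{-jq}\psi(p_j)\le8\delta\log(e/\delta).\tag{4.6}
$$

Now let $q<2$ and $\mathcal I_q<\infty$. For the norm $(\sum_j2^{jq}x_j^2)^{1/2}$, the map $(x_j)\mapsto(\sum_{i\ge j}x_i)$ has operator norm at most $\sum_{l\ge0}2^{-lq/2}\le4$. Also $J(2^{-j})\le\sum_{i>j}2^{-i}\sqrt{H(2^{-i})}$. Using the operator bound twice, we get
$$
\sum_j2^{jq}b_j^2\le C\sum_{i\ge1}2^{-i(2-q)}H(2^{-i})\le C\mathcal I_q .
$$
In particular $b_1<\infty$. The Cauchy–Schwarz inequality and (4.6) give
$$
\Psi(\delta)^2\le C\mathcal I_q\,\delta\log(e/\delta).\tag{4.7}
$$
Substituting this into (4.4) proves Proposition 1. $\Box$

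## 5. Proofs of Theorems 3 and 4

Replacing $H$ by $AH$, we may take $A=1$ in the upper bounds. With $D_0=1\vee L\|f\|_\infty$, a change of variables gives
$$
\mathbb E\big|g\big((x-X)/h^{1/d},Y\big)\big|^q\le D_0h.\tag{5.1}
$$
This is the only use we make of (G.$q$) and of the joint density. Let
$$
\mathcal F(h)=\{\varphi\in\mathcal F_{\mathcal G}:\mathbb E|\varphi(X,Y)|^q<2D_0h\}.
$$
This class is pointwise measurable, by dominated convergence. It contains all the functions in (5.1) with bandwidth at most $h$, and its members have variance at most $2D_0h$.

### 5.1. Proof of Theorem 3

We use the blocking argument of [6, 8]. Suppose that $2^{k-1}<n\le2^k$, $2^{-j-1}<h\le2^{-j}$ and $h\ge c\log n/n$. For large $k$ this forces $2^{k-j}\ge ck/2$ and $j\le k$. For such pairs $(j,k)$, put
$$
\lambda=j+\log k,\qquad u_{jk}=\sqrt{2^{k-j}\lambda}.
$$
As $\lambda\le2k$, we have $u_{jk}\ge\sqrt c\,\lambda/2$.

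Proposition 1, with $\delta=1\wedge2D_02^{-j}$, bounds the Rademacher average of $\mathcal F(2^{-j})$ at sample size $2^k$ by $Cu_{jk}$. Apply Fact A.1 with $x=\rho u_{jk}$, where $\rho$ is a sufficiently large constant. This gives
$$
\mathbb P\Big\{\max_{n\le2^k}\sup_{\varphi\in\mathcal F(2^{-j})}\Big|\sum_{i\le n}\big(\varphi(X_i,Y_i)-\mathbb E\varphi(X,Y)\big)\Big|>Cu_{jk}\Big\}\le4e^{-2\lambda}=4e^{-2j}k^{-2}.
$$
These bounds are summable over $j$ and $k$. Moreover $u_{jk}\le C\sqrt{nh(|\log h|\vee\log\log n)}$ for the $n$ and $h$ above. The Borel–Cantelli lemma now gives (1.1). $\Box$

### 5.2. Proof of Theorem 4

*Upper bound.* Here $b_j\le C2^{-j(1-\gamma/2)}$. By symmetrization, (4.3), and (4.4) applied to $\mathcal F(h)$, it suffices to show that $\Psi(h)^2\le Ch\Lambda(h)$ for $h\le1/2$. For $\gamma<2-q$ this is (4.7).

Otherwise let $j_0$ be the largest integer with $2^{j_0q}\le1/h$. Since $\psi\le1$, the terms of $\Psi(h)$ with $j>j_0$ add up to at most $Ch^{(2-\gamma)/(2q)}\le C\sqrt{h\Lambda(h)}$.

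If $\gamma=2-q$, then $\sum_{j\le j_0}2^{jq}b_j^2\le C|\log h|$. By (4.6) and the Cauchy–Schwarz inequality, the terms with $j\le j_0$ add up to at most $C\sqrt h\,|\log h|$.

If $\gamma>2-q$, write $j=j_0-l$. Then $p_j\le8\cdot2^{-lq}$, so $\psi(p_j)\le C(l+1)2^{-lq}$ by (4.5). The terms with $j\le j_0$ add up to at most
$$
Ch^{(2-\gamma)/(2q)}\sum_{l\ge0}\sqrt{l+1}\;2^{-l(\gamma+q-2)/2}\le C\sqrt{h\Lambda(h)}.
$$

*Lower bound.* Use the class of Section 3.1 with $m_j=\lceil2^{j\gamma}\rceil$. By (3.2) it is of type $(q,H)$. We must show that $\mathbb EU_n(h)\ge\sqrt{nh\Lambda(h)}/C$.

If $\gamma<2-q$, apply Lemma 2 with $l=1$. If $\gamma=2-q$, apply it with $l=\lfloor\frac1{12}\log_2(1/h)\rfloor$, for which $l\le\Gamma_l\le2l$. In both cases $\Gamma_l\le nh$ in the stated range, and the failure probability is below $1/2$ for small $h$.

If $\gamma>2-q$, let $j$ be the least integer with $2^{-jq}\le h$. Divide $(0,1]$ into $m_j$ equal blocks, and each block into $M_0$ intervals of length $\pi=1/(M_0m_j)$. Since $q\ge1$, we have $m_j\asymp h^{-\gamma/q}\le\Lambda(h)/h$. Thus $n\pi\ge1$ when $nh/\Lambda(h)$ is large enough.

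From each block select an interval of largest excess, provided that excess is positive. Let $E_j$ be the union of the selected intervals. The function $2^{-j}1_{E_j}$ is allowed in the supremum defining $U_n(h)$, so Lemma 1 gives
$$
\mathbb EU_n(h)\ge2^{-j}m_j\sqrt{n\pi}/C\ge\sqrt n\,h^{(2-\gamma)/(2q)}/C=\sqrt{nh\Lambda(h)}/C.\qquad\Box
$$

## 6. Application to regression estimators with a data-driven kernel

Let $d=r=1$ and $|Y|\le1$, and write $\theta(x)=\mathbb E[Y\mid X=x]$. Assume that $X$ has a bounded density $f_X$. Assume also that $f_X$ and $\theta$ are continuous on a neighborhood of a compact interval $I$, and that $f_X>0$ on $I$.

For a probability density $K$, put $u_i=(x-X_i)/h$. The local polynomial estimator $\hat\theta_{n,h,K}(x)$ of degree $p$ is the coefficient $\beta_0$ of the minimizer of
$$
\sum_{i=1}^n\Big(Y_i-\sum_{j=0}^p\beta_ju_i^j\Big)^2K(u_i).
$$
Consider classes $\mathcal K$ of probability densities with the following two properties.

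**(K.i)** $\sup_{K\in\mathcal K}\int_{|u|>R}u^{2p}K(u)\,du\to0$ as $R\to\infty$.

**(K.ii)** A positive constant multiple of the class $\{u^jK(u):K\in\mathcal K,\ 0\le j\le2p\}$ satisfies (G.i), (F.$H$) and (F.ii).

**Corollary.** *(a) Assume (K.i), (K.ii) and $\int_0^1H<\infty$. If $a_n\le a_n'\to0$ and $na_n/\log n\to\infty$, then*
$$
\sup_{K\in\mathcal K}\ \sup_{a_n\le h\le a_n'}\ \sup_{x\in I}|\hat\theta_{n,h,K}(x)-\theta(x)|\to0\quad\text{a.s.}
$$

*(b) Let $p=0$, and let $(X,Y)$ be uniform on the unit square. If $\int_0^1H=\infty$ and (2.1) holds, there are a class $\mathcal K$ satisfying (K.i) and (K.ii), and a sequence $a_n\to0$ with $na_n/\log n\to\infty$, such that*
$$
\sup_{K\in\mathcal K}\hat\theta_{n,a_n,K}(1/2)\ge\theta(1/2)+\tfrac14-o_{\mathbb P}(1).
$$

*Proof.* (a) By (K.i), the functions $u^jK(u)$ are bounded in $L_1$. Hence the functions $y^eu^jK(u)$, for $e\in\{0,1\}$ and $|y|\le1$, satisfy (5.1) with $q=1$. Multiplication by $y$ does not increase covering numbers, so the proof of Theorem 3 applies to them. Their expectations are controlled by (K.i) and continuity. We obtain, a.s. and uniformly in $K$, $h$ and $x$,
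$$
\frac1{nh}\sum_iY_i^eu_i^jK(u_i)=\theta(x)^ef_X(x)\int u^jK(u)\,du+o(1).
$$
With $G_K=(\int u^{j+k}K(u)\,du)_{0\le j,k\le p}$, the normal equations become
$$
(G_K+o(1))\beta=\theta(x)\,G_K(1,0,\dots,0)^{\mathsf T}+o(1).
$$

It remains to bound the least eigenvalue of $G_K$ from below, uniformly in $K$. Choose $R$ with $\int_{-R}^RK\ge1/2$ for all $K\in\mathcal K$. By compactness, the measure of $\{u\in[-R,R]:|P(u)|\le\eta\}$ tends to zero with $\eta$, uniformly over polynomials $P$ of degree at most $p$ with unit coefficient vector. The kernels are uniformly bounded, so for some fixed $\eta>0$ we have $\int P^2K\ge\eta^2/4$ for all such $P$ and $K$.

(b) Let $x=1/2$, and let $\mathcal G$ be the class of Section 3.2 with $q=1$. The $X_i$ with $Y_i>3/4$ form an i.i.d. uniform sequence, and a.s. $(1+o(1))n/4$ of them have index at most $n$. Apply (3.4) to this subsample. As in Section 3.2, choose $w_n\uparrow\infty$ with $4\le w_n\le4+\log n$, growing so slowly that the subsample's value of $\Theta$ eventually exceeds $w_n^3$ a.s.

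Put $a_n=w_n\log n/n$. Then a.s., for large $n$, some $g\in\mathcal G$ satisfies
$$
\sum_{i\le n:\,Y_i>3/4}g\big((x-X_i)/a_n\big)\ge w_n^2\,na_n.\tag{6.1}
$$
We may take $g$ with rational endpoints and with support in $[-n,n]$.

Let $K_0=\frac121_{[-1,1)}$, and let $\mathcal K$ consist of all densities
$$
\Big(1-\frac1{w_k}\int g\Big)K_0+\frac g{w_k},\qquad k\ge1,
$$
where $g\in\mathcal G$ has rational endpoints and support in $[-k,k]$. These are countably many right continuous functions bounded by 1. Since $\int g<2$ and $w_k\to\infty$, (K.i) holds. Discretizing the two coefficients shows that
$$
\log N(\epsilon,\mathcal F_{\mathcal K})\le\log N(\epsilon,\mathcal F_{\mathcal G})+C\log(e/\epsilon),
$$
so (K.ii) holds as well.

Take $k=n$, and use the first $g$ in a fixed enumeration that has the required support and satisfies (6.1). Use $g=0$ if there is none. For large $n$, the resulting kernel gives total weight at least $w_nna_n$ to the observations with $Y_i>3/4$.

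Given all the $Y_i$ and the subsample, the remaining $X_i$ are still uniform. Their total weight therefore has conditional mean at most $na_n$, and by Markov's inequality it is a fraction $o_{\mathbb P}(1)$ of the whole. The estimator is thus at least $3/4-o_{\mathbb P}(1)$, whereas $\theta\equiv1/2$. $\Box$

## 7. Appendix

In the first two facts, $\mathcal F$ is a pointwise measurable class of functions bounded by 1, and the $X_i$ are i.i.d. We write
$$
R_n=\mathbb E\sup_{\varphi\in\mathcal F}\Big|\sum_{i\le n}\sigma_i\varphi(X_i)\Big|,\qquad
M_n=\sup_{\varphi\in\mathcal F}\Big|\sum_{i\le n}\big(\varphi(X_i)-\mathbb E\varphi(X_i)\big)\Big|.
$$
All constants in this Appendix are absolute.

**Fact A.1** (Talagrand [23], in the form given in [7] and in [6, Inequality A.1]). *If $\operatorname{Var}\varphi(X_1)\le s^2$ for all $\varphi\in\mathcal F$, then for $x>0$,*
$$
\mathbb P\{\max_{m\le n}M_m\ge A_1(R_n+x)\}\le2e^{-A_2x^2/(ns^2)}+2e^{-A_2x}.
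$$

**Fact A.2** (symmetrization and contraction [13]). *We have $\mathbb EM_n\le2R_n$. If $\chi$ is $\ell$-Lipschitz and $\chi(0)=0$, then*
$$
\mathbb E\sup_{\varphi\in\mathcal F}\Big|\sum_{i\le n}\sigma_i\chi(\varphi(X_i))\Big|\le2\ell R_n .
$$

**Fact A.3** (Dudley's bound [24, Corollary 2.2.8] and convex concentration [4, Theorem 6.10]). *Let $T\subset\mathbb R^n$ be a finite set that contains $0$ and whose elements have Euclidean norm at most $\tau$. Let $N(u)$ be its Euclidean covering number at radius $u$, and put $W=\max_{t\in T}|\langle\sigma,t\rangle|$. Then*
$$
\mathbb EW\le C\int_0^\tau\sqrt{\log(2N(u))}\,du,\qquad \mathbb P\{W>\mathbb EW+x\tau\}\le e^{-x^2/8}\quad(x>0).
$$

**Fact A.4** ([24, Section 2.6], [16, Lemma 22], [8]). *The indicators of a class of sets of VC dimension $v\ge1$ satisfy $\log N(\epsilon,\cdot)\le Cv\log(e/\epsilon)$. If $g:\mathbb R\to[-1,1]$ has total variation at most 2, then $\log N(\epsilon,\mathcal F_{\{g\}})\le C\log(e/\epsilon)$. If $\mathcal G$ is a countable class of right continuous functions on $\mathbb R$, then $\mathcal F_{\mathcal G}$ is pointwise measurable.*

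**Fact A.5** (Slud [20], Mallows [14]). *If $Z$ is binomial $(n,\pi)$ and $k$ is an integer with $n\pi\le k\le n(1-\pi)$, then*
$$
\mathbb P\{Z\ge k\}\ge1-\Phi\Big(\frac{k-n\pi}{\sqrt{n\pi(1-\pi)}}\Big),
$$
*where $\Phi$ is the standard normal distribution function. If $Z_1,\dots,Z_M$ are distinct coordinates of a multinomial vector, then $\mathbb P\{\max_lZ_l<k\}\le\prod_l\mathbb P\{Z_l<k\}$.*
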